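# THE EIGENVALUE SPECTRA OF SQUARE SAMPLE MATRICES OF INDEPENDENT, IDENTICALLY DISTRIBUTED COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n\times n$ matrix with independent, identically distributed columns whose lengths have a bounded moment of some positive order. The law of a column is otherwise arbitrary and may change with $n$. We prove that the empirical measure of the complex eigenvalues approaches, in probability, the nonrandom measure predicted by Hermitization if and only if the least singular value of $X-z$ is, for most $z$, unlikely to be exponentially small. We then prove that this condition holds whenever linear forms in a column have no nonzero atoms, uniformly at exponentially fine resolution. In particular it holds for every such law once the columns are multiplied by independent factors uniform on $[1,1+e^{-o(n)}]$. No isotropy, independence of coordinates, or growth in the number of nonzero entries is assumed. The limits obtained are invariant under rotation. Whether the condition on the least singular value can fail for some law with atoms is left open.

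*AMS subject classifications.* Primary 60B20; secondary 15A18, 60F05.

*Key words and phrases.* Random matrix spectra, independent columns, Hermitization, Brown measure, small singular values.

## 0. Introduction and notation

Wachter (1978) separates two questions about a random spectrum: whether its limit is degenerate, that is, nonrandom, and what that limit is. He points out, in connection with his Lemma 1.3, that for singular values the first question turns on independence of the columns and not on the structure within a column. This paper asks the same question about the complex eigenvalues of a square matrix.

Independence of the columns is now insufficient. Take the cyclic shift and erase its last column with probability $\frac12$. The limit spectrum is either the point mass at zero or the uniform measure on the unit circle. Exchangeability is also insufficient. If one randomly chosen column of a uniform permutation matrix is erased, the proportion of zero eigenvalues is asymptotically uniform on $[0,1]$. Both examples survive multiplication of the columns by independent uniform phases. We show that nothing of this kind happens when the columns are a random sample from one population, subject to a moment bound and a weak condition on atoms.

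The usual route to eigenvalues is the Hermitization of Girko (1984), which requires uniform integrability of the logarithm against the singular values of $X-z$. For independent entries this has been established with finite variance by Tao and Vu (2010), with heavy tails and a density by Bordenave, Caputo and Chafaï (2011), and for sparse matrices by Rudelson and Tikhomirov (2019) and Sah, Sahasrabudhe and Sawhney (2023a, b). Han and Song (2026) treat inhomogeneous independent entries. Results for dependent coordinates include those of Adamczak (2011), Nguyen and Vu (2013), Adamczak and Chafaï (2015) and Heiny and Louvaris (2026).

These arguments use the particular distribution to keep a column away from a subspace, or to find expansion in an underlying graph. An arbitrary population supplies neither. A column may vanish with probability one half, have a singular covariance matrix, or have only two nonzero coordinates.

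Throughout, $X=X_n$ has independent columns $x_1,\dots,x_n$ distributed as a random vector $x$ in $\mathbb C^n$, and for fixed $K$ and $p>0$

$$E\|x\|^p\le K. \tag{0.1}$$

We may take $p\le1$. Singular values are written $s_1\ge s_2\ge\cdots$. The empirical measure of the eigenvalues of $X$ is $R_n$, and $D$ is the bounded Lipschitz metric. For $0\le\eta\le1$ put

$$U_n(z,\eta)=\frac1{2n}E\log\det\big(\eta^2+(X-z)(X-z)^*\big),\qquad M_n=\frac1{2\pi}\Delta_z\,U_n(z,1/n).$$

The nonrandom probability measure $M_n$ is the prediction of Hermitization. We consider two conditions, in which $dz$ denotes area.

**(S)** For all $\varepsilon,b>0$, $\displaystyle\int_{|z|\le b}\mathbb P\{s_n(X-z)\le e^{-\varepsilon n}\}\,dz\to0$.

**(A)** For all $\varepsilon>0$, $\displaystyle\sup_{w\in\mathbb C^n}\mathbb P\{|w^*x-1|\le e^{-\varepsilon n}\}\to0$.

Condition (A) allows linear forms to have atoms of any size at zero, so it admits sparse and degenerate populations. Under (0.1), Theorem 1.1 shows that (S) is necessary and sufficient for $D(R_n,M_n)\to0$ in probability, and that (A) implies (S). No separate hypothesis on the intermediate singular values is needed.

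Corollary 1.2 may be compared with the regularization theorems of Śniady (2002) and Guionnet, Wood and Zeitouni (2014), which add a full Gaussian matrix. For a sample matrix it suffices to rescale the columns by random factors within $e^{-\sqrt n}$ of one. Discrete laws such as Bernoulli entries do not satisfy (A). For them (S) must be obtained elsewhere, so the discrete results cited above are not contained in ours. We know of no population satisfying (0.1) for which (S) fails. We do not treat almost sure convergence.

The proof erases a few columns and then restores them. Section 1 shows that the restored columns remove very small singular values. Section 2 shows that the erasure cost little, which is false for permutation matrices. Several ideas are borrowed. Restoring columns is sprinkling in the sense of random graph theory, and is close in spirit to the gradual exposure of Sah, Sahasrabudhe and Sawhney. Adjoining a few auxiliary vectors is a form of pinning, as in Coja-Oghlan et al. (2020). Lemma 2.2 is a cavity argument, related to Bordenave, Lelarge and Salez (2011) and to the freeness over the diagonal of Au et al. (2021). Lemma 2.3 is a determinantal analogue of the concavity of Poisson rounding in Dughmi, Roughgarden and Yan (2011).

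For $b\ge1$ let $\Omega_b=\{1/b\le|z|\le b\}$. Positive constants $C,c$ depend only on $p,K,b$. We write $\eta=e^{-L}$ and $f_j=ze_j$, where $e_j$ is the $j$th coordinate vector. To a finite family of vectors $v$ in $\mathbb C^n$ we attach

$$S=\eta^2+\sum vv^*,\qquad \Psi=\log\det S,\qquad [u,w]=u^*S^{-1}w,\qquad [u]=[u,u].$$

Let $d(u_1,\dots,u_m)$ be the increase in $\Psi$ when $u_1,\dots,u_m$ are adjoined. Thus $d(u)=\log(1+[u])$ lies between $0$ and $2L+\log(1+\|u\|^2)$, and it decreases when the family is enlarged.

Let $X^{(k)}$ be $X$ with a uniformly chosen set of $k$ columns erased, that is, set to zero. Let $F(k,L)$ be the expectation of $\Psi$ for the columns of $X^{(k)}-z$. We allow $L=\infty$. Thus $F(0,L)=2nU_n(z,e^{-L})$.

Put $a^p=1+n^{-1}\sum\|x_j\|^p$. Concavity gives $\sum s_i(X^{(k)})^p\le\sum\|x_j\|^p$, so

$$s_i(X^{(k)})\le a(n/i)^{1/p},\qquad Ea^p\le1+K. \tag{0.2}$$

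Let $T(z)=n^{-1}\sum|\log s_i(X^{(k)}-z)|$. If $\lambda_i$ are the eigenvalues of $X^{(k)}$, then (0.2) gives $T\le C(1+\log a)+n^{-1}\sum\log^-|\lambda_i-z|$. Hence

$$E\int_{|z|\le b}T^2\,dz\le C. \tag{0.3}$$

In particular $F(k,L)/n$ is bounded in $L^2$ on discs, so convergence in $L^1$ on every $\Omega_b$ extends to discs. Separating the singular values at $e^{-L/2}$ gives, for $L\ge1$,

$$0\le F(0,L)-F(0,\infty)\le ne^{-L}+2nE\big[T;\ s_n(X-z)\le e^{-L/2}\big]. \tag{0.4}$$

## 1. Degeneracy of eigenvalue spectra

**THEOREM 1.1.** *Let $X$ have independent, identically distributed columns satisfying* (0.1).

(1.1.1) *For $b\ge1$, $L\ge1$ and $0<\varepsilon\le1$,*
$$\limsup_{n\to\infty}\int_{\Omega_b}\big(U_n(z,e^{-L})-U_n(z,e^{-\varepsilon n})\big)\,dz\le C(L^{-c}+\varepsilon^c).$$

(1.1.2) *The sequence $M_n$ is tight, and its subsequence limits are invariant under rotation. If for almost every $z$ the expected empirical measure of the singular values of $X-z$ converges weakly to $\nu_z$, then $M_n$ converges to $(2\pi)^{-1}\Delta_z\int\log s\,d\nu_z(s)$.*

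(1.1.3) *$D(R_n,M_n)\to0$ in probability if and only if* (S) *holds. In that case every limit in distribution of a subsequence of $R_n$ is a nonrandom measure invariant under rotation.*

(1.1.4) *Condition* (A) *implies* (S).

**PROOF.** The proof rests on Proposition 1.3 and Theorem 2.1, which are established afterwards. Write

$$\bar F(k,L)=k^{-1}\sum_{k\le k'<2k}F(k',L).$$

In (1.1.1) we may suppose $L\ge16$ and $\varepsilon\le1/16$, by (0.3). Take $n$ large, put $L_i=16^iL$, and let $I$ be the first index with $L_I\ge\varepsilon n$. For $i\le I$ define

$$m_i=\min(L_i,\,n/L_i),\qquad k_i=\lfloor m_i^{1/4}\,n/L_i\rfloor .$$

Then $1\le k_i\le n/8$ and $2k_{i+1}\le k_i$. Moreover

$$\frac{n}{k_iL_i}\le2m_i^{-1/4},\qquad \frac{k_i+L_i\sqrt{k_i}}n\le2m_i^{-3/8}.$$

We pass from $(k_i,L_i)$ to $(k_i,L_{i+1})$ by (1.3.2), and then to $(k_{i+1},L_{i+1})$ by (1.3.1). This gives

$$\int_{\Omega_b}\big(\bar F(k_i,L_i)-\bar F(k_{i+1},L_{i+1})\big)\,dz\le Cn\,m_i^{-c}.$$

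The sum of $m_i^{-c}$ is bounded by two geometric series and is at most $C(L^{-c}+\varepsilon^c)$.

Since $k_0\le nL^{-3/4}$, Theorem 2.1 gives $F(0,L)-\bar F(k_0,L)\le CnL^{-1/4}+o(n)$ for each $z\in\Omega_b$. This bound may be integrated, by (0.3). Altogether,

$$\limsup_n\frac1n\int_{\Omega_b}\big(F(0,L)-\bar F(k_I,L_I)\big)\,dz\le C(L^{-c}+\varepsilon^c). \tag{1.1}$$

Finally, $F(0,\varepsilon n)\ge F(0,L_I)\ge\bar F(k_I,L_I)-Cn\,m_I^{-3/8}$ by (1.3.1). This proves (1.1.1).

For each realization of $X$, the function $(2n)^{-1}\log\det(\eta^2+(X-z)(X-z)^*)$ is subharmonic and equals $\log|z|+o(1)$ at infinity. It is therefore the logarithmic potential of a probability measure. Its mean over $|z|=t$ exceeds $\log t$ by at most $n^{-1}\sum\log(1+(s_i(X)+1)/t)$. Consequently

$$\int\log^+(|w|/t)\,d(M_n+ER_n)(w)\le Ct^{-p}, \tag{1.2}$$

which gives tightness.

By (1.1.1), $U_n(\cdot,1/n)$ is approximated in $L^1_{\rm loc}$ by $U_n(\cdot,e^{-L})$, with an error tending to zero as $n\to\infty$ and then $L\to\infty$. Rotation invariance now follows from (2.1.2). If the singular value measures converge, then by (0.2)

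$$U_n(z,\eta)\to\tfrac12\int\log(s^2+\eta^2)\,d\nu_z(s)$$

for each $\eta>0$. By (0.3) the convergence holds in $L^1_{\rm loc}$. Letting $\eta$ decrease to zero and taking Laplacians completes (1.1.2).

Next consider the statement

$$\lim_{L\to\infty}\limsup_n\int_{|z|\le b}\big(U_n(z,e^{-L})-U_n(z,0)\big)\,dz=0\quad\text{for every }b. \tag{1.3}$$

Condition (S) implies (1.3), by (1.1.1), (0.4) at $L=\varepsilon n$, (0.3) and the Cauchy–Schwarz inequality. In the other direction,

$$U_n(z,e^{-L})-U_n(z,0)\ge(\varepsilon-L/n)\,\mathbb P\{s_n(X-z)\le e^{-\varepsilon n}\}. \tag{1.4}$$

Thus (1.3) and (S) are equivalent.

For fixed $L$, the Efron–Stein inequality bounds the variance of $\Psi/n$, for the columns of $X-z$, by $CL^2/n$. With (1.3) this shows that

$$E\int_{|z|\le b}\big|n^{-1}\log|\det(X-z)|-U_n(z,1/n)\big|\,dz\to0 .$$

Taking Laplacians and using tightness gives $D(R_n,M_n)\to0$ in probability.

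Conversely, suppose that $D(R_n,M_n)\to0$ in probability. The function $w\mapsto\int_{|z|\le b}\log|z-w|\,dz$ is Lipschitz and grows logarithmically. By (1.2) its integral against $M_n-ER_n$ tends to zero. That integral equals $\int_{|z|\le b}(U_n(z,1/n)-U_n(z,0))\,dz$, so (1.4) with $L=\log n$ gives (S). This proves (1.1.3).

Now assume (A). For fixed $\varepsilon$ the integer $k_I$ stays bounded. Fix an integer $l$ and put $L'=16^lL_I$. Apply the last part of Proposition 1.3 with $k=k_I$, first at the $l$ scales from $L_I$ to $L'$ and then to restore the erased columns. We obtain

$$\limsup_n\frac1n\int_{\Omega_b}\big(\bar F(k_I,L_I)-F(0,L')\big)\,dz\le C\varepsilon^c,$$

with $C$ independent of $l$. On the event in (0.4) at level $L'$ we have $T\ge L'/2n$. Hence (0.3) gives

$$\limsup_n\frac1n\int_{\Omega_b}\big(F(0,L')-F(0,\infty)\big)\,dz\le \frac{C}{16^{l}\varepsilon}.$$

Add these two bounds to (1.1), and let $l\to\infty$ and then $\varepsilon\to0$. The result is (1.3), and so (S). □

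**COROLLARY 1.2.** *Assume* (0.1). *Then $D(R_n,M_n)\to0$ in probability in each of the following cases, where $v$ is an arbitrary random vector independent of the multipliers.*

(i) *$x=\xi v$, where the scalar $\xi$ has a fixed law without atoms.*

(ii) *$x=(\xi_1v_1,\dots,\xi_nv_n)$, where the $\xi_i$ are independent with one fixed law, which has no atoms and a finite moment of some positive order.*

(iii) *$x$ is centered and log-concave in $\mathbb R^n$, with any covariance.*

*Furthermore, let $X$ come from any population satisfying* (0.1). *Multiply its columns by independent factors uniform on $[1,1+\tau_n]$, where $\tau_n\to0$ and $\log(1/\tau_n)=o(n)$. The eigenvalue measure $R_n'$ of the new matrix satisfies $D(R_n',M_n)\to0$ in probability, where $M_n$ belongs to the original matrix.*

**PROOF.** We verify (A), writing $\delta=e^{-\varepsilon n}$. In (i) and (ii), condition on $v$, so that $w^*x$ is a linear combination of the multipliers. If some coefficient has modulus at least $\delta^{1/2}$, the probability in (A) is bounded by the concentration function of one multiplier at radius $\delta^{1/2}$. Otherwise $|w^*x|<\frac12$ with probability tending to one. In (iii), $\operatorname{Re}w^*x$ either vanishes or has a density bounded at $t$ by an absolute constant times $1/|t|$.

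For the rescaled matrix the probability in (A) is at most $8\delta/\tau_n$ for large $n$. Rescaling column $j$ changes $\Psi$ by at most $2\log(1+\tau_n\|x_j\|/\eta)$, so $U_n(z,\eta)$ changes by $o(1)$ for fixed $\eta$. By (1.1.1), applied to both matrices, the distance between their measures $M_n$ tends to zero. □

**PROPOSITION 1.3.** *For $z\in\Omega_b$, $L\ge1$ and $0\le k_1\le k_2\le n$,*

$$F(k_1,L)\ge F(k_2,L)-C(k_2+L\sqrt{k_2}). \tag{1.3.1}$$

*For $2\le L\le n$ and $1\le k\le n/4$,*

$$\frac1n\int_{\Omega_b}\big(\bar F(k,L)-\bar F(k,16L)\big)\,dz\le C\Big(\frac n{kL}+\frac Ln+\frac1L\Big)^c. \tag{1.3.2}$$

*Suppose that* (A) *holds, that $k$ and $k_2$ stay bounded, and that $L/n$ stays in any compact subset of $(0,\infty)$. Then* (1.3.1) *holds with error $o(n)$, uniformly in $z$, and* (1.3.2) *holds with right side $C(n/kL)^c+o(1)$.*

**PROOF.** Adjoin $r$ further independent copies of $x$ to the columns of $X^{(k)}-z$. Let $\Phi(k,r)$ be the expectation of $\Psi$ for this family. Then

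$$F(k,L)\le\Phi(k,r)\le F(k,L)+CrL. \tag{1.5}$$

*Restoring one column.* For $k\ge1$ choose an erased index $J$ uniformly and remove its vector $-f_J$ from the family. Write $f=f_J$ and take a fresh $x$. With $d$ computed in the remaining family, put

$$g(k,r)=E\big(d(x)-d(f)\big)_+,\qquad h(k,r)=E\big(\max\{d(x),d(f)\}-d(x-f)\big)_+ .$$

The first quantity measures the gain from the restored column, and the second measures the loss through cancellation. Clearly

$$\Phi(k-1,r)-\Phi(k,r)=E\big(d(x-f)-d(f)\big)\ge g(k,r)-h(k,r). \tag{1.6}$$

Any two of the three vectors $x,f,x-f$ are carried to any other two by a $2\times2$ matrix of squared norm less than $3$. The values of $d$ on the three pairs therefore differ by at most $\log9$. Since $d(u,w)\le d(u)+d(w)$, it follows that

$$\max\{d(x),d(f)\}-d(x-f)\le d(x)+d(f)-d(x,f)+\log9 .$$

The mean of $d(x,f)-d(x)$ is the mean of $d(f)$ with $r+1$ in place of $r$. The right side thus telescopes in $r$, and for every integer $R\ge1$

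$$\frac1R\sum_{r=0}^{R-1}h(k,r)\le C+CL/R. \tag{1.7}$$

Sum (1.6) over $k_1<k\le k_2$ and average over $r<R=\lceil\sqrt{k_2}\rceil$. With (1.5) and (1.7) this proves (1.3.1).

The random variable in the definition of $h$ never exceeds $d(f)+\log2\le2L+C$. If it exceeds $2\varepsilon n+\log16$, then $[x-f]\le e^{-2\varepsilon n}[f]$. In that case $|w^*x-1|\le e^{-\varepsilon n}$ for $w=S^{-1}f/[f]$, which is independent of $x$. Under (A), therefore,

$$h(k,0)=o(n)\quad\text{when }L=O(n), \tag{1.8}$$

uniformly in $k$ and $z\in\Omega_b$. This gives the improvement of (1.3.1).

*The gain controls pairs of coordinates.* In the full family with parameters $(k,r)$, let $P=\eta^2S^{-1}$ and let $v_j$ be column $j$ of $X^{(k)}-z$. Let $Q_j\le1$ be the factor by which $\det S$ is multiplied when $v_j$ is removed. Define

$$\Gamma(z)=n^{-2}\sum_{i,j}\log^+\big(P_{ii}Q_j/\eta^2\big).$$

We claim that, for $k+2\le n$,

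$$E\Gamma\le C+2L/n+\sum_{l=1}^2\big(g(k+l,r)+h(k+l,r)\big). \tag{1.9}$$

The terms with $i=j$ contribute at most $2L/n$. If $i$ is erased, then $P_{ii}\le\eta^2/|z|^2$ and the term is bounded. Otherwise compute $d$ in the family with both $v_i$ and $v_j$ removed. We have

$$\log\big(1+|z|^2P_{ii}/\eta^2\big)\le d(v_i,f_i)-d(v_i),\qquad \log Q_j=d(v_i)-d(v_i,v_j).$$

Up to an additive constant, $\log(P_{ii}Q_j/\eta^2)$ is therefore at most

$$\{d(f_i,x_i)-d(f_i,f_j)\}+\{d(f_i,f_j)-d(f_i,v_j)\}+\{d(f_i,v_j)-d(v_i,v_j)\}.$$

Choose the pair $i\ne j$ uniformly. Condition on $i$ not being erased and on whether $j$ is erased. Adding $i$, or $i$ and $j$, to the erased set gives a uniform set with a uniform distinguished element.

- In the first brace $x_i$ serves as a fresh sample for the index $j$. Its positive part has mean $g(k+1,r)$ or $g(k+2,r)$.
- The second brace vanishes if $j$ is erased. Otherwise its positive part has mean at most $h(k+2,r)$.
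- The positive part of the third brace has mean at most $h(k+1,r)$.

This proves (1.9).

*Pairs of coordinates control small singular values.* Let $N(z)$ count the singular values not exceeding $\eta$ of the $n\times(n+r)$ matrix formed by the family. Put

$$\Theta=NL/n,\qquad \gamma=L^{-1}E\int_{\Omega_{2b}}\Gamma\,dz .$$

We claim that

$$E\int_{\Omega_b}\Theta\,dz\le C(\gamma+1/L)^c. \tag{1.10}$$

Set $\theta=(\gamma+1/L)^{1/5}$. Since $\Theta\le T$, (0.3) allows us to assume that $L$ is large and that $\theta^2\le1/2b$.

Apply Lemma 1.4 below twice, once to the matrix of the family and once to the transpose of $X^{(k)}-z$. The latter has at least $N$ singular values not exceeding $\eta$. By Cramer's rule the diagonal entries of its matrix $P$ are the numbers $Q_j$ for $r=0$, and these do not exceed the present $Q_j$.

Suppose that $\Theta(z_0)\ge\theta$, that $a\le1/\theta$, and that $\kappa(z_0)\le\theta n/100$ in both applications. Then for at least $c\theta^4n^2$ pairs $i,j$, the mean of $\log(P_{ii}Q_j/\eta^2)$ over $|z-z_0|=\theta^2$ is at least $L$. The mean of $\Gamma$ over that circle is therefore at least $c\theta^4L$. Markov's inequality, (0.2) and (1.11) now give

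$$\int_{\Omega_b}\mathbb P\{\Theta\ge\theta\}\,dz\le C(\gamma\theta^{-4}+\theta^p+\theta^3).$$

The claim follows from (0.3) and the Cauchy–Schwarz inequality.

*Averaging.* Average over the number $k'\in[k,2k)$ of erased columns and over $r<R=\lceil\sqrt{n/L}\rceil$. Bound $g$ in (1.9) by means of (1.6). The differences of $\Phi$ telescope, and their integrated sums are at most $C(n+RL)$ by (0.3) and (1.5). With (1.7), the average of $\gamma$ is at most

$$C\big(n/(kL)+1/R+1/L\big).$$

The number $N'$ of singular values of $X^{(k')}-z$ not exceeding $\eta$ is at most $N+r$. By (1.10) and Jensen's inequality, the average of $E\int_{\Omega_b}(N'L/n)\,dz$ is bounded by the right side of (1.3.2). Use this with $L/2$ in place of $L$, for which

$$F(k',L)-F(k',16L)\le30L\,EN'+ne^{-L}.$$

This proves (1.3.2). Under (A), take $r=0$ and use (1.8) in place of (1.7). The average of $\gamma$ is then at most $Cn/(kL)+o(1)$, which gives the last assertion. □

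The next lemma is deterministic. It says that, for most $z$, the singular vectors belonging to very small singular values must reach many coordinates.

**LEMMA 1.4.** *Let $H(z)=(A-z,\ A')$, where $A$ is $n\times n$ with $s_i(A)\le a(n/i)^{1/p}$, $a\ge1$, and $A'$ is any matrix with $n$ rows, possibly empty. Put*

$$P(z)=\eta^2(\eta^2+HH^*)^{-1},\qquad \psi(z)=\log\det(\eta^2+HH^*).$$

*Let $1/L\le\theta\le1$ and $\rho=\theta^2$. Let $\kappa(z_0)$ be the mean of $\psi$ over $|z-z_0|=\rho$ minus $\psi(z_0)$. Then $\kappa\ge0$ and*

$$\int_{\mathbb C}\kappa(z_0)\,dz_0=\pi n\rho^2. \tag{1.11}$$

*Suppose that $L\ge C$, $|z_0|\le b$, $a\le1/\theta$ and $\kappa(z_0)\le\theta n/100$, and that $H(z_0)$ has $N\ge\theta n/L$ singular values not exceeding $\eta$. Then for at least $c\theta^2n$ indices $i$, the mean of $\log P_{ii}$ over $|z-z_0|=\rho$ is at least $-L/2$.*

**PROOF.** By the Cauchy–Binet formula, $e^\psi$ is a sum of squared moduli of polynomials. Thus $\psi$ is subharmonic, and it equals $2n\log|z|+o(1)$ at infinity. It follows that $\psi(z)$ is the integral of $\log|z-w|^2$ against a positive measure of mass $n$. Each unit of mass contributes $\pi\rho^2$ to (1.11).

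Write $z=z_0+\rho\zeta$. We use the matrix Fejér–Riesz theorem (see Rosenblum (1968)): a matrix trigonometric polynomial which is positive definite on the unit circle equals $GG^*$ there, for some matrix polynomial $G$ invertible on the closed disc. Apply this to $\eta^2+HH^*$ and put $W=\eta G^{-1}$. On the circle, $W^*W=P$ and $G^{-1}(H,\ \eta I)$ has norm one. By the maximum principle the last matrix is a contraction throughout the disc. In particular

$$\|W\|\le1,\qquad \|W(A-z)\|\le\eta .$$

At the center, $W(0)=ZP(z_0)^{1/2}$, where $Z=G(0)^{-1}(\eta^2+H(z_0)H(z_0)^*)^{1/2}$ is a contraction. Since $\log|\det G|$ is harmonic, $|\det Z|^2=e^{-\kappa(z_0)}$. The product of the $N$ largest singular values of $W(0)$ is therefore at least $e^{-\kappa(z_0)/2}2^{-N/2}$. None of them exceeds one, so

$$s_{\lceil N/2\rceil}(W(0))\ge\tfrac12e^{-\kappa(z_0)/N}\ge\tfrac12e^{-L/100}. \tag{1.12}$$

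Let $\mathcal I$ be the set of indices $i$ for which $\|W(\zeta)e_i\|\ge e^{-L/12}$ at some $|\zeta|\le\frac12$. The function $\log\|We_i\|^2$ is subharmonic and nonpositive, and the Poisson kernel at such a $\zeta$ is at least $\frac13$. Hence the mean of $\log P_{ii}$ is at least $-L/2$ for each $i\in\mathcal I$. It remains to bound $q=|\mathcal I|$ from below.

Split $W$ into its columns $W'$ in $\mathcal I$ and its remaining columns $W''$. Let $B$ be the principal submatrix of $A-z$ on $\mathcal I$. Put $m=\lceil N/8\rceil$, so that $n/m\le8L^2$. For $|\zeta|\le\frac12$, the Hilbert–Schmidt norm gives

$$s_m(W'')\le e^{-L/12}(n/m)^{1/2}.$$

The columns of $W(A-z)$ in $\mathcal I$ form the matrix $W'B+W''A_{\mathcal I^c\mathcal I}$. We apply the singular value inequalities of Fan (1951) for sums and products. Since $a\le L$ and $L$ is large,

$$s_{2m-1}(W'B)\le\eta+e^{-L/12}a(n/m)^{1/2+1/p}\le e^{-L/13}.$$

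Since $4m-3\le\lceil N/2\rceil$, (1.12) also gives

$$s_{3m-2}(W'(0))\ge s_{4m-3}(W(0))-s_m(W''(0))\ge\tfrac14e^{-L/100}.$$

In particular $q\ge m$.

Where $B$ is invertible, $s_{2m-2+j}(W')\le e^{-L/13}s_j(B^{-1})$. Multiply over $j\le m$ and use $\|W'\|\le1$. We obtain

$$|\det B|\prod_{i\le3m-2}s_i(W')\le e^{-mL/13}\prod_{i\le q}\big(b+1+a(n/i)^{1/p}\big).$$

Take logarithms and average over $|\zeta|=\frac12$. The mean of $\log|\det B|$ is at least $q\log(\rho/2)$, because $\pm\det B$ is monic in $z$. The product on the left is the norm of an exterior power of the holomorphic matrix $W'$, so its logarithm is subharmonic. It follows that

$$m\Big(\frac L{13}-\frac{3L}{100}-3\log4\Big)\le Cq\log\frac{en}{q\theta}.$$

For large $L$ the left side is at least $mL/25\ge\theta n/200$. This forces $q\ge c\theta^2n$. □

## 2. The cost of erasing columns

The trivial bound on the cost of erasing a column is of order $L$. Section 1 erases many more than $n/L$ columns, so that bound is too weak. For a permutation matrix with long cycles and $|z|<1$ it is nevertheless sharp. For a sample it can be improved, essentially because sampling with replacement produces redundant columns.

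**THEOREM 2.1.** *Assume* (0.1), *and fix $L\ge1$ and $z\in\Omega_b$.*

(2.1.1) *Uniformly for $k\le n/2$, $\ F(0,L)-F(k,L)\le CL^{1/2}k+o(n)$.*

(2.1.2) *If $|\omega|=1$, replacing $z$ by $\omega z$ changes $F(0,L)$ by $o(n)$.*

**PROOF.** We use Lemmas 2.2 and 2.3 below, after three reductions.

First, replacing $x$ by zero when $\|x\|>a_1$ changes $F/n$ by an amount which tends to zero, uniformly in $n$ and $k$, as $a_1\to\infty$. So suppose $\|x\|\le a_1$.

Second, call each index *vacant* independently with a small probability $\delta\le1/2L$, and omit its vector altogether. This changes $E\Psi$ by at most $C\delta Ln$, and we let $\delta\to0$ at the end.

Third, erasing columns independently with probability $k/n$, rather than erasing exactly $k$ of them, changes $E\Psi$ by at most $CL\sqrt n$.

In this section the symbols $O$ and $o$ may depend on $L,b,a_1,\delta$, but they are uniform in the law of $x$. The constants $C$ do not depend on $L,a_1,\delta$.

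Call a nonvacant index *joined* if it contributes the vector $x_j-f_j$. Put $n'=(1-\delta)n$ and

$$\operatorname{Av}_J=(\delta n)^{-1}\sum_{J\text{ vacant}}.$$

For any function $\chi$ of an index and a configuration, independence gives

$$\sum_jE\chi(j,\text{configuration with }j\text{ made vacant})=nE\operatorname{Av}_J\chi(J,\text{configuration}). \tag{2.1}$$

Also, for any bounded vector $u$,

$$\operatorname{Av}_J|[u,f_J]|^2=O(1/n). \tag{2.2}$$

To prove (2.1.2), replace $x_j-f_j$ by $x_j-\omega f_j$ independently with probability $s$. By (2.1) and (2.2), the derivative of $E\Psi$ in $s$ is

$$nE\operatorname{Av}_J\{d(x-\omega f_J)-d(x-f_J)\}=O(\sqrt n).$$

For (2.1.1) it suffices to prove, for every population, that

$$g_n:=E\operatorname{Av}_J\{d(x-f_J)-d(f_J)\}\le CL^{1/2}+o(1) \tag{2.3}$$

when all nonvacant indices are joined. Indeed, if each column is retained with probability $t$ and erased otherwise, then $t\,(d/dt)E\Psi=n'g_n$, with $g_n$ computed for the thinned population. We then integrate over $1-k/n\le t\le1$.

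In the family with all nonvacant indices joined, let $\alpha$ have the law of $[f_J]$ under $E\operatorname{Av}_J$, and let $\beta$ have the law of $[x]$ for a fresh $x$. Take $\alpha$ and $\beta$ independent, and put

$$g=E\log\Big(1+\frac\beta{1+\alpha}\Big),\qquad m=E\log(1+\beta)\le CL .$$

Call an index *split* if it contributes the two vectors

$$x_j(1+\alpha_j)^{-1/2}\quad\text{and}\quad f_j(1+\beta_j)^{-1/2},$$

where the $\alpha_j,\beta_j$ are independent copies of $\alpha,\beta$. Give the indices independent uniform marks in $[0,1]$. For $\delta\le s\le1$, let $\mathcal V_s$ be the family in which marks in $[0,\delta]$ are vacant, marks in $(\delta,s]$ are split, and the rest are joined.

Lemma 2.2 says that in every $\mathcal V_s$ the pair $([f_J],[x])$ has asymptotically the law of $(\alpha,\beta)$. By (2.2) the cross term $[x,f_J]$ is negligible. Thus $g_n=g+o(1)$, and (2.1) gives

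$$\frac1n\frac d{ds}E\Psi(\mathcal V_s)=E\log\frac{1+\alpha+\beta}{(1+\alpha)(1+\beta)}+o(1)=g-m+o(1).$$

Since $E\Psi(\mathcal V_\delta)\le F(0,L)\le Cn$, we conclude that

$$E\Psi(\mathcal V_1)\le Cn+n'(g-m)+o(n). \tag{2.4}$$

In $\mathcal V_1$ the matrix $S$ is the sum of the diagonal matrix

$$S_0=\eta^2+\sum_{j\text{ nonvacant}}\frac{f_jf_j^*}{1+\beta_j}$$

and of terms $vv^*$ formed from independent copies $v$ of $x(1+\alpha)^{-1/2}$. Replace the number of these copies by an independent Poisson variable of mean $n'$. This changes $E\Psi$ by $O(\sqrt n)$.

The replacement also preserves the asymptotic laws of $[x]$ and $[f_J]$. To see this, note that $\sum_v|[u,v]|^2\le[u]$. Removing a random one of $l$ copies therefore changes $[u]$ by $O(1/l)$ in mean.

The copies now form a Poisson process, of intensity $\mu$, say. Given $S_0$, let $\mu'$ put mass $\tau=L^{-1/2}$ at $f_j$ for each nonvacant $j$. Apply Lemma 2.3 conditionally on $S_0$, and take expectations. There are three terms to evaluate.

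Under $\mu'$ the matrix $S$ is diagonal. A nonvacant diagonal entry is at least $|z|^2/(1+\beta_j)$, and with probability $1-e^{-\tau}$ it is at least $|z|^2$. Hence

$$E_{\mu'}\Psi\ge n'(\log|z|^2-e^{-\tau}m)-2\delta Ln .$$

Under $\mu$ we have $E\int d(v)\,d\mu(v)=n'g+o(n)$.

Finally, for a nonvacant $j$, let $\alpha'$ be the value of $[f_j]$ with the $j$th term removed from $S_0$. It is independent of $\beta_j$ and of the mark of $j$. Averaged over $j$, it therefore has asymptotically the law of $\alpha$. Moreover

$$1+[f_j]=1+\frac{\alpha'(1+\beta_j)}{1+\alpha'+\beta_j}\le\frac{2(1+\alpha')(1+\beta_j)}{1+\alpha'+\beta_j}.$$

Thus, still under $\mu$,

$$E\int d(v)\,d\mu'(v)\le\tau n'(\log2+m-g)+o(n).$$

Lemma 2.3 and (2.4) now yield

$$\log|z|^2-e^{-\tau}m\le C+(g-m)-g+\tau(\log2+m-g)+o(1).$$

Therefore

$$\tau g\le C+(e^{-\tau}-1+\tau)m+o(1)\le C+\tfrac12\tau^2m+o(1).$$

Since $m\le CL$ and $\tau=L^{-1/2}$, this is (2.3). □

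**LEMMA 2.2.** *In the family $\mathcal V_s$, let $\lambda_1$ be the measure which puts mass $1/\delta n$ at $[f_J]$ for each vacant $J$. Let $\lambda_2$ be the conditional law of $[x]$ for a fresh $x$. For a signed measure $\lambda$ put $\|\lambda\|_*=\sup|\int\varphi\,d\lambda|$, where $\varphi$ ranges over $C^2$ functions with $|\varphi|,|\varphi'|,|\varphi''|\le1$. Then, uniformly in $s$,*

$$E\|\lambda_1-\operatorname{law}(\alpha)\|_*+E\|\lambda_2-\operatorname{law}(\beta)\|_*=o(1).$$

**PROOF.** *Concentration.* All brackets lie in a fixed compact set, on which the test functions are totally bounded. It is therefore enough to prove concentration for one $\varphi$ at a time.

Changing the data at one index changes $S^{-1}$ by $O(1)$ in trace norm, and hence changes $\int\varphi\,d\lambda_1$ by $O(1/n)$. By the bounded differences inequality, $\|\lambda_1-E\lambda_1\|_*$ exceeds any fixed positive number with exponentially small probability.

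For a bounded vector $u$ and a nonvacant $j$, put

$$w_j(u)=|[u,x_j]|^2+|[u,f_j]|^2 .$$

We have $\sum_j|[u,f_j]|^2=O(1)$, and $\sum|[u,v]|^2\le[u]$ over the vectors $v$ of the family. Hence $\sum_jw_j(u)=O(1)$. By the Woodbury formula, making $j$ vacant changes $[u]$ by $O(w_j(u))$, and afterwards $|[u,x_j]|^2$ is $O(w_j(u))$.

Let $\sigma$ be the Hilbert–Schmidt norm of $S^{-1/2}E(xx^*)S^{-1/2}$. Then $\sigma^2$ is the conditional mean of $|[x',x]|^2$ for two fresh samples $x,x'$. Taking $u=x'$ and using (2.1), we obtain

$$E\sigma^2=O(1/n). \tag{2.5}$$

Here we have used the fact that at least $\delta n/2$ indices are vacant, except with exponentially small probability.

The conditional means of the $w_j(x')$ are each $O(\sigma)$ and have sum $O(1)$. The Efron–Stein inequality gives $\operatorname{Var}\int\varphi\,d\lambda_2=O(E\sigma)=o(1)$.

*Invariance of the means.* Put

$$\Delta(s)=\|E\lambda_1-\operatorname{law}(\alpha)\|_*+\|E\lambda_2-\operatorname{law}(\beta)\|_* ,$$

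so that $\Delta(\delta)=0$. By (2.1), the derivative of $E\int\varphi\,d\lambda_i$ is $n$ times the mean difference in $\varphi([u])$ between splitting and joining a vacant index $J$ with a fresh $x$. For $\lambda_2$ the test vector $u$ is a fresh $x'$. For $\lambda_1$ it is $f_I$, averaged by $\operatorname{Av}_I$ over $I\ne J$.

Before $J$ is filled, write

$$A=[u,x],\quad B=[u,f_J],\quad Z=[x,f_J],\quad \beta'=[x],\quad \alpha'=[f_J],$$

and put $\varphi_u(t)=\varphi([u]-t)-\varphi([u])$. Up to an error $O(|Z|(|A|^2+|B|^2))$, joining decreases $[u]$ by $|A-B|^2/(1+\alpha'+\beta')$, while splitting decreases it by

$$\frac{|A|^2}{1+\alpha+\beta'}+\frac{|B|^2}{1+\alpha'+\beta}.$$

By Taylor's formula the respective changes in $\varphi([u])$ are

$$\varphi_u\Big(\frac{|A|^2}{1+\alpha'+\beta'}\Big)+\varphi_u\Big(\frac{|B|^2}{1+\alpha'+\beta'}\Big)+\frac{2\varphi'([u])\operatorname{Re}\bar AB}{1+\alpha'+\beta'} \tag{2.6}$$

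and

$$\varphi_u\Big(\frac{|A|^2}{1+\alpha+\beta'}\Big)+\varphi_u\Big(\frac{|B|^2}{1+\alpha'+\beta}\Big), \tag{2.7}$$

with errors of order $|Z|(|A|^2+|B|^2)+|A||B|(|A|+|B|)$.

These errors have mean $O(n^{-5/4})$. Indeed, the mean of $|A|^2$ is $O(1/n)$ by (2.2) or (2.5). The averages of $|B|^2$ and $|Z|^2$ over $J$ are always $O(1/n)$. The mean of $|Z|^2$ over $x$ is $O(\sigma)$, which handles the term $|Z||B|^2$.

In the last term of (2.6), first average over $u$. Including the term $I=J$ costs $O(|Z|/n)$. The average of $\varphi'([u])\bar AB$ is then $[v,f_J]$, where $v$ is the average of $\varphi'([u])Au$. By the Cauchy–Schwarz inequality, $[v]$ is at most $O(\sigma+1/n)$ times the average of $|A|^2$ over $u$. Also $\operatorname{Av}_J|[v,f_J]|^2=O([v]/n)$. By (2.5) this term too has mean $O(n^{-5/4})$.

The first term of (2.6), as a function of $\alpha'$, is $O(|A|^2)$ together with its first two derivatives. Average it over $J$, and average the first term of (2.7) over $J$ and $\alpha$. The results differ by

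$$O(|A|^2)\big(\|\lambda_1-\operatorname{law}(\alpha)\|_*+1/n\big).$$

By the exponential concentration of $\lambda_1$, this has mean $(O(\Delta(s))+o(1))/n$.

Likewise, after averaging over $x$ and $\beta$, the second terms differ by $O(|B|^2)\|\lambda_2-\operatorname{law}(\beta)\|_*$. By (2.2) this has a mean of the same order.

We have shown that

$$\Delta(s)\le O(1)\int_\delta^s\Delta(t)\,dt+o(1).$$

Gronwall's inequality completes the proof. □

**LEMMA 2.3.** *Let $S_0$ be positive definite, and let $\mu,\mu'$ be finite measures of bounded support on $\mathbb C^n$. Under $E_\mu$ let $S=S_0+\sum vv^*$, where $v$ runs over a Poisson process of intensity $\mu$, and put $\Psi=\log\det S$. Then*

$$E_{\mu'}\Psi\le E_\mu\Psi+E_\mu\int\log(1+[v])\,d(\mu'-\mu)(v).$$

**PROOF.** Put $\nu=\mu'-\mu$ and $q(t)=E_{\mu+t\nu}\Psi$. We may differentiate the Poisson series term by term, since $\Psi$ grows at most linearly in the number of points. This gives $q'(t)=E_{\mu+t\nu}\int\log(1+[v])\,d\nu(v)$ and

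$$q''(t)=E_{\mu+t\nu}\iint\log\big(1-|\hat v^*\hat w|^2\big)\,d\nu(v)\,d\nu(w),\qquad \hat v=\frac{S^{-1/2}v}{(1+[v])^{1/2}} .$$

The integrand equals $-\sum_{l\ge1}|\hat v^*\hat w|^{2l}/l$. Each $|\hat v^*\hat w|^{2l}$ is a nonnegative definite kernel, by the Schur product theorem. Hence $q''\le0$, and $q(1)\le q(0)+q'(0)$. □
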